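\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{Asymptotically optimal accuracy of differentially private resilient consensus in networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study synchronous scalar consensus among $n$ agents on a $(2f+1)$-robust digraph. A fixed set of at most $f$ agents is Byzantine, and the whole message transcript must be $\eps$-differentially private under changes of size $\delta$ in one initial state. The error is the distance from the consensus value to the interval spanned by the non-faulty initial states. For fixed $\eps$ and fixed confidence above $1/2$, the error bound stated for the DP-MSR algorithm of Fiore and Russo grows like $\delta\sqrt n$. We give a local algorithm with error $O(\delta\log n)\,e^{-\Omega(m/(f+\log n))}$, where $m-1$ is the minimum in-degree. We then find the best possible error as $m\to\infty$ and $f/m\to\alpha<1/4$, in the worst case over graphs, for algorithms that may use the topology and a public random seed. It tends to $s\delta/2$, where $s$ counts the members of an explicit sequence of thresholds that lie below $\alpha$, provided $\alpha$ is not itself a threshold. The first threshold is $(1-e^{-\eps})/2$. Given a public seed, the local algorithm attains this limit when $\log n=o(m/\log m)$. On $(2f+1)$-connected graphs of known topology the same formula holds graph by graph, with $f/n\to\alpha<1/3$ and without a public seed; there the optimal error below the first threshold is $\delta e^{-\Theta(n)}$.
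\end{abstract}

\section{Introduction}
Agents that must agree on a value may distrust one another in two ways: some may send false messages, and any observer may use the messages to infer private data. The usual remedies interfere with each other. Faulty values are filtered by comparison with the values of other agents, and the noise added for privacy gives them room to hide. This paper asks how much accuracy must be lost when both requirements are imposed. We first recall the related work.

\smallskip\noindent{\bf Differential Privacy.}
Differential privacy \cite{DMNS} was brought to consensus in \cite{HMD,NTC}, through decaying Laplace noise and in the absence of faults. Since the observer reads all messages, the problem is close to estimation under local differential privacy. In that setting, Aamand et al.\ \cite{ABGIP} estimate a quantile on a domain of size $B$ from $O(\eps^{-2}\log B)$ users, which is optimal for sequential protocols. They use a central aggregator and assume honest users. Cheu, Smith and Ullman \cite{CSU} show that a corrupted fraction of order $\eps$ defeats every non-interactive protocol for averaging bits. Lower bounds for private robust learning and aggregation appear in \cite{AGGPS} and, with a trusted server, in \cite{SPK}.

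\smallskip\noindent{\bf Resilient Consensus.}
Byzantine agreement originates in \cite{PSL,Dolev}. On directed graphs, Mean-Subsequence-Reduced (MSR) rules achieve asymptotic agreement under robustness conditions on the topology \cite{VTL,LZKS}. Fiore and Russo \cite{FR} combined these rules with decaying Laplace noise in the DP-MSR algorithm. They analyze its convergence on $(2f+1)$-robust digraphs, and its privacy when faulty agents are absent or add the prescribed noise themselves. At privacy level $\eps$ and failure probability $p$, the accuracy radius given by their Propositions 3 and 4 exceeds
\begin{equation}\label{eq:FR}
\frac{\delta}{\eps}\sqrt{\frac{2(n-f)}{p}} .
\end{equation}
Liu et al.\ \cite{LZCCC} extend the approach to vector states, with Gaussian noise and concentrated geo-privacy. For the problem of \cite{FR} we know of no earlier error bound that tends to zero at a fixed privacy level, and of no matching converse.

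\subsection{Contributions of the paper}
We keep the graph condition, the adjacency relation and the observer of \cite{FR}. Rounds are synchronous, and the faulty set is fixed in advance. Let all in-degrees be at least $m-1$.
\begin{description}
\item[(i)] We introduce the Vote-Median MSR (VM-MSR) algorithm. It converges and is $\eps$-differentially private under arbitrary attacks. It uses one-hop scalar messages and is tuned using $n$, $m$ and $f$, but not the topology. Without shared randomness, it replaces \eqref{eq:FR} by $(2\delta/\eps)\ln(2n/p)\,2^{-L}$, where $L+1=\Omega(m/(f+\ln n))$ for fixed $\eps$ and $p$ (Corollary~\ref{cor:private}).
\item[(ii)] We find the exact limit of the optimal worst-case error as $m\to\infty$ and $f/m\to\alpha<1/4$, for every $\alpha$ outside a discrete set of thresholds. Here algorithms may use the topology and a public seed. The limit is a staircase in $\alpha$ with steps of height $\delta/2$, and it is zero for $\alpha<(1-e^{-\eps})/2$. VM-MSR with a public seed attains it when $\ln n=o(m/\ln m)$ (Theorem~\ref{thm:main}(i)--(ii)). The converse allows any number of rounds of interaction.
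\item[(iii)] For $(2f+1)$-connected graphs of known topology, which include all undirected $(2f+1)$-robust graphs, the staircase holds for each graph, with $f/n$ in place of $f/m$ and with private randomness only. Below the first threshold the optimal error is $\delta e^{-\Theta(n)}$ (Theorem~\ref{thm:main}(iii)).
\end{description}
Binary search with randomized responses is a known source of exponential precision \cite{ABGIP}. The new algorithmic point is that the search needs no common query. Each agent queries its own current state, and local medians still halve the excess error in every round.

\section{Mathematical Preliminaries}
A median of a finite list is a number such that at least half of the entries are at least as large and at least half are at most as large. Algorithms use the smallest median.

\subsection{Probability theory}
A variable $\eta\sim\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Hence, for $R>0$,
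\begin{equation}\label{eq:lap}
\sP\{|\eta|>R\}=e^{-R/b},\qquad \E\big[\eta^2\mathbf 1\{|\eta|>R\}\big]\le (R+2b)^2e^{-R/b}.
\end{equation}
We write $D(P\|Q)$ for relative entropy. If $dP/dQ\in[e^{-\eps},e^{\eps}]$, then bounding $x\ln x$ by its chord on this interval gives
\begin{equation}\label{eq:KL}
D(P\|Q)\le\eps\tanh(\eps/2)\le\eps^2/2 .
\end{equation}
We use Fano's inequality in the following form. If a test identifies each of $M$ laws $P_a$ with probability at least $1-p$, then $(1-p)\ln M\le\max_aD(P_a\|Q)+\ln2$ for every law $Q$.

\subsection{Directed graphs and $r$-robustness}
Let $\sG$ be a digraph on a set $\sV$ of $n\ge2$ agents. The in-neighbors of $i$ form the set $\sN_i$, and $\sN_i^+=\sN_i\cup\{i\}$. A set $X\subseteq\sV$ is \emph{$r$-reachable} if $|\sN_i\setminus X|\ge r$ for some $i\in X$. The digraph is \emph{$r$-robust} if, of any two disjoint nonempty sets, at least one is $r$-reachable. We denote by $\mathfrak G(m,f)$ the class of $(2f+1)$-robust digraphs, of any size, with $|\sN_i^+|\ge m$ for all $i$.

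The digraph is \emph{$r$-connected} if, whenever $i\ne j$ and $(i,j)$ is not an edge, there are $r$ internally disjoint paths from $i$ to $j$. An undirected $r$-robust graph is $r$-connected: a cut of fewer than $r$ nodes would leave two components, neither of them $r$-reachable.

\subsection{Consensus without privacy}
In one \emph{MSR step}, an agent discards the $f$ largest and the $f$ smallest values received from its in-neighbors. It then averages the rest and its own state with equal weights. Missing or malformed values are read as $0$. We use two known results, both for at most $f$ Byzantine agents.

\begin{lemma}[\cite{VTL}; see also \cite{LZKS}]\label{lem:msr}
On a $(2f+1)$-robust digraph, under repeated MSR steps and for any faulty messages, the intervals spanned by the non-faulty states are nested and shrink to a point.
\end{lemma}

\begin{lemma}[\cite{PSL,Dolev}]\label{lem:bc}
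On a known $(2f+1)$-connected digraph with $n\ge3f+1$, each agent can broadcast a value by a deterministic protocol of fixed length. All non-faulty agents record the same value, and it is the sender's value if the sender is non-faulty.
\end{lemma}
Lemma~\ref{lem:bc} is the protocol of \cite{PSL} for complete graphs, with each missing edge emulated by a majority over $2f+1$ disjoint paths.

\section{Problem Formulation}
Agent $i$ has an initial state $\theta_{0,i}\in\R$ and a private seed $\omega_i$. An algorithm may also use a public seed $\omega_0$. All seeds are independent. The state $\theta_i(k)$ and the messages that $i$ sends in round $k$ are measurable functions of $\theta_{0,i}$, $\omega_i$, $\omega_0$ and the messages that $i$ received earlier. Messages may be vectors. The \emph{transcript} $T$ consists of $\omega_0$ and all messages, and $T_k$ is its part before round $k$, so $T_0=\omega_0$.

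\subsection{Adversary model and resilient consensus}
An unknown set $\sF$ with $|\sF|\le f$ is fixed before the seeds are drawn. An \emph{attack} is any measurable rule that produces the round-$k$ messages of $\sF$ from $T_k$, the non-faulty messages of round $k$, and a seed of its own. It may send different values on different edges.

\begin{definition}
An algorithm is \emph{convergent} if, for all initial states, faulty sets and attacks, the non-faulty states converge in probability to a common real random variable $\theta_\infty$. Its \emph{error} is
\[
\err=\mathrm{dist}\big(\theta_\infty,[\theta_{\min},\theta_{\max}]\big),
\]
where $\theta_{\min}$ and $\theta_{\max}$ are the extreme non-faulty initial states. It is \emph{$(p,\rho)$-accurate} if $\sP\{\err>\rho\}\le p$ in all these cases.
\end{definition}
Every pair of initial state and attack is covered, so the attack may be tailored to the initial state.

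\begin{remark}
In \cite{FR} accuracy is expressed by two properties: $\E\theta_\infty\in[\theta_{\min},\theta_{\max}]$ and $\sP\{|\theta_\infty-\E\theta_\infty|>\rho\}\le p$. Together they imply $(p,\rho)$-accuracy. The analysis there models an attack as a deterministic signal plus decaying noise. Against general attacks, with $f\ge1$ and $p<1/4$, no algorithm has both properties for a finite $\rho$.

To see this, let $\nu_i$ be the fault-free law of $\theta_\infty$ when the first $i$ agents start at $\Delta$ and the others at $0$. A faulty agent $i$ that chooses its input from $\{0,\Delta\}$ by a fair coin produces the law $(\nu_{i-1}+\nu_i)/2$. Let $u_i$ be its mean. Then $\nu_i$ gives mass above $1/2$ to the $\rho$-neighborhoods of both $u_i$ and $u_{i+1}$, so $|u_{i+1}-u_i|\le2\rho$. Since $u_1=0$ and $u_n=\Delta$, this fails for large $\Delta$. We therefore measure the distance to the interval directly, and we do not claim that $\E\theta_\infty$ lies in it.
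\end{remark}

\subsection{Differential privacy}
\begin{definition}
Two vectors of non-faulty initial states are \emph{$\delta$-adjacent} if they differ in one entry, by at most $\delta$. An algorithm is \emph{$\eps$-differentially private} if
$\sP_{\theta_0}\{T\in\mathcal O\}\le e^\eps\,\sP_{\theta_0'}\{T\in\mathcal O\}$
for all such pairs, all measurable $\mathcal O$, all faulty sets and all attacks.
\end{definition}
The same attack rule acts on both sides, since an attacker who is handed the secret could simply publish it. In \cite{FR} the attack signal may also vary with the secret by a decaying amount that is masked by Laplace noise. By composition, such a leak adds the same term to $\eps$ here as it does there.

\subsection{Problem statement}
Given $f,\eps,\delta$ and $p$, let $\rho^*(\sG)$ be the infimum of the $\rho$ for which some convergent, $\eps$-differentially private algorithm on $\sG$ is $(p,\rho)$-accurate. The algorithm may depend on $\sG$ and use a public seed. We wish to determine $\rho^*$ and to approach it by a local rule. For integers $s\ge0$ put
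\begin{equation}\label{eq:tau}
\tau_s(\eps)=\begin{cases}1-e^{-s\eps/2},&s\text{ even},\\[2pt] 1-e^{-s\eps/2}/\cosh(\eps/2),&s\text{ odd},\end{cases}
\qquad \alpha_s=\frac{\tau_s(\eps)}{1+\tau_s(\eps)} .
\end{equation}
Then $\tau_1(\eps)=\tanh(\eps/2)$, $\alpha_1=(1-e^{-\eps})/2$, and $0=\alpha_0<\alpha_1<\alpha_2<\cdots\to1/2$.

\begin{theorem}\label{thm:main}
Fix $\eps,\delta>0$ and $p\in(0,1/2)$. Let $\alpha_s<\alpha<\alpha_{s+1}$, or let $\alpha=s=0$. There is $c=c(\eps,p,\alpha)>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $m\to\infty$ and $f/m\to\alpha<1/4$, then for all large $m$
\[
\max\Big\{\frac{s\delta}2,\ \frac\delta8e^{-\eps^2m}\Big\}\le\sup_{\sG\in\mathfrak G(m,f)}\rho^*(\sG)\le\frac{s\delta}2+\delta e^{-cm/\ln m}.
\]
\item[(ii)] In the same limit, on graphs in $\mathfrak G(m,f)$ with $\ln n=o(m/\ln m)$, Algorithm~\ref{alg} with public slots can be tuned, independently of the topology, to be convergent, $\eps$-differentially private and $(p,\ s\delta/2+\delta e^{-cm/\ln n})$-accurate for all large $m$.
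\item[(iii)] If $n\to\infty$ and $f/n\to\alpha<1/3$, then for all large $n$ every $(2f+1)$-connected digraph on $n$ agents satisfies
\[
\max\Big\{\frac{s\delta}2,\ \frac\delta8e^{-\eps^2n}\Big\}\le\rho^*(\sG)\le\frac{s\delta}2+\delta e^{-cn}.
\]
This upper bound needs no public seed.
\end{enumerate}
\end{theorem}
The proof is completed in Section~\ref{sec:proof}.

\section{The VM-MSR algorithm}
The design parameters are a split $\eps=\eps_0+\eps_1$ into positive parts, a radius $R>0$, and integers $s,L\ge0$. Put $\tau=\tau_{s+1}(\eps_1)$ and define $\pi_0<\dots<\pi_{s+1}$ by
\[
\pi_a=e^{a\eps_1}\,\frac{1-\tau}2,\qquad \pi_{s+1-a}=1-\pi_a\qquad\big(0\le a\le (s+1)/2\big).
\]
By \eqref{eq:tau}, $\pi_{(s+1)/2}=1/2$ for odd $s$, and $\pi_{s/2}=1/(1+e^{\eps_1})$ for even $s$. Let $\psi(x)=\pi_a$, where $a$ is the number of the points $-s\delta/2,\,-s\delta/2+\delta,\dots,s\delta/2$ that are at most $x$. In particular,
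\begin{equation}\label{eq:psi}
\psi(x)=\pi_0=\frac{1-\tau}2\ \text{ for }x<-\frac{s\delta}2,\qquad
\psi(x)=\pi_{s+1}=\frac{1+\tau}2\ \text{ for }x>\frac{s\delta}2 .
\end{equation}
For $s=0$ this is randomized response \cite{Warner}. In general it is the optimal binary mechanism on a path of datasets, studied in \cite{DMS}.

If $L\ge1$, the agents have independent uniform \emph{slots} $\sigma_i\in\{1,\dots,L\}$. There are two versions.
\begin{itemize}
\item With \emph{private slots}, each agent draws its own slot, and all proposals received in a round are accepted. We set $\Lambda=L$.
\item With \emph{public slots}, the slots form the public seed, and a proposal of $j$ is accepted only in round $\sigma_j$. We set $\Lambda=1$.
\end{itemize}
Thus $\Lambda$ is the number of rounds in which a faulty proposal can be accepted. Public slots are known to the attacker.

\begin{algorithm}[ht]
\caption{VM-MSR, at agent $i$}\label{alg}
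\begin{algorithmic}
\State {\bf Perturbation phase} (round $0$)
\State Draw $\eta_i\sim\mathrm{Lap}(\delta/\eps_0)$ and, independently, $\xi_i$ uniform on $[0,1]$
\State Set $y_i\gets\theta_{0,i}+\eta_i$ and $\theta_i(1)\gets y_i$
\State {\bf Voting phase}
\For{$k=1,\dots,L$}
\If{$\sigma_i=k$}
\State Set $v_i\gets+1$ if $\xi_i<\psi(\theta_{0,i}-\theta_i(k))$, and $v_i\gets-1$ otherwise
\State Send the proposal $x_i\gets\theta_i(k)+2^{-k}R\,v_i$ to all out-neighbors and to $i$ itself
\EndIf
\State Let $z$ be the median of the accepted proposals of round $k$, or $\theta_i(k)$ if there are none
\State Set $\theta_i(k+1)\gets$ the point of $[y_i-R,\,y_i+R]$ nearest to $z$
\EndFor
\State {\bf Agreement phase}
\State In every round $k>L$, send $\theta_i(k)$ and perform an MSR step
\end{algorithmic}
\end{algorithm}

An agent reads its initial state only twice. The first reading gives a coarse starting point. The second gives one random vote on the direction in which its current state should move. The agreement phase adds no noise.

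\section{Properties of the VM-MSR algorithm}
\subsection{Convergence}
\begin{proposition}\label{prop:conv}
On a $(2f+1)$-robust digraph, the non-faulty states converge to a common limit $\theta_\infty$ almost surely and in mean square. The limit lies in the interval spanned by the non-faulty states $\theta_i(L+1)$, and $\err\le R+\max_{i\notin\sF}|\eta_i|$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:msr} to each sample path from round $L+1$ on. The bound on $\err$ follows from $|\theta_i(L+1)-y_i|\le R$. For $k\ge1$ all non-faulty states are bounded in absolute value by the square-integrable variable $R+\max_{i\notin\sF}|y_i|$. Dominated convergence gives convergence in mean square.
\end{proof}

\subsection{Accuracy}
Let $I=[I_-,I_+]=[\theta_{\min}-s\delta/2,\ \theta_{\max}+s\delta/2]$. For a non-faulty agent $j$ define
\begin{equation}\label{eq:zeta}
\zeta_j^+=2\cdot\mathbf 1\{\xi_j\ge\pi_0\}-1,\qquad \zeta_j^-=2\cdot\mathbf 1\{\xi_j<\pi_{s+1}\}-1 .
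\end{equation}
Both signs have mean $\tau$. By \eqref{eq:psi}, agent $j$ votes $-\zeta_j^+$ when its state is above $I_+$, and $\zeta_j^-$ when its state is below $I_-$. The signs depend on the seeds only, so the attack cannot influence them.

\begin{proposition}\label{prop:acc}
Let $\sG\in\mathfrak G(m,f)$. If $L\ge1$, assume that
$\gamma:=\tau-(\tau+\Lambda)f/m>0$.
Then Algorithm~\ref{alg} is $(p_0,\rho)$-accurate with
\begin{equation}\label{eq:acc}
\rho=\frac{s\delta}2+2^{-L}R,\qquad p_0=n\,e^{-\eps_0R/\delta}+2nL\,e^{-\gamma^2m/(2L)},
\end{equation}
where the last term is omitted if $L=0$. Moreover, $\E[\err^2]\le\rho^2+4p_0(R+2\delta/\eps_0)^2$.
\end{proposition}
\begin{proof}
\emph{A good event.} For a non-faulty agent $i$ and $1\le k\le L$, let $\phi_i(k)$ count the faulty in-neighbors from which a proposal would be accepted in round $k$. Put
\[
S_{i,k}^\pm=\sum_{j\in\sN_i^+\setminus\sF}\mathbf 1\{\sigma_j=k\}\,\zeta_j^\pm-\phi_i(k).
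\]
This is a sum of independent terms, one for each member of $\sN_i^+$. For $\lambda>0$, a non-faulty member contributes to $\E \exp(-\lambda S^\pm_{i,k})$ the factor
\[
1+\frac{\cosh\lambda-1-\tau\sinh\lambda}L\le\exp\Big(\frac{\cosh\lambda-1-\tau\sinh\lambda}L\Big).
\]
A faulty member contributes $1+(e^\lambda-1)/L$ with public slots and $e^\lambda$ with private slots. In both cases this is at most $\exp((\cosh\lambda-1+\Lambda\sinh\lambda)/L)$. The faulty fraction of $\sN_i^+$ is at most $f/m$. Choosing $\tanh\lambda=\gamma$, we obtain
\[
\sP\{S_{i,k}^\pm\le0\}\le\exp\Big(\frac{|\sN_i^+|}L(\cosh\lambda-1-\gamma\sinh\lambda)\Big)
=\exp\Big(\frac{|\sN_i^+|}L\big(\sqrt{1-\gamma^2}-1\big)\Big)\le e^{-\gamma^2m/(2L)}.
\]
Hence, with probability at least $1-p_0$, every non-faulty $i$ has $|\eta_i|\le R$ and $S^\pm_{i,k}>0$ for all $k$ and both signs.

\emph{Halving.} On this event we show by induction that, for all non-faulty $i$,
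\begin{equation}\label{eq:inv}
I_--2^{1-k}R\le\theta_i(k)\le I_++2^{1-k}R,\qquad 1\le k\le L+1 .
\end{equation}
For $k=1$ this follows from $|\eta_i|\le R$. Assume it for some $k\le L$, and write $u=2^{-k}R$. Consider a non-faulty $j$ with $\sigma_j=k$ and $\zeta_j^+=1$. If $\theta_j(k)>I_+$, then $v_j=-1$, and $x_j\le I_++2u-u$. If $\theta_j(k)\le I_+$, then $x_j\le I_++u$ whatever the vote. So $x_j\le I_++u$ in both cases.

Since $S^+_{i,k}>0$, such agents supply a strict majority of the proposals accepted by $i$. The median $z$ is therefore at most $I_++u$. Symmetrically, $S^-_{i,k}>0$ gives $z\ge I_--u$. Finally, $[y_i-R,y_i+R]$ contains $\theta_{0,i}$, so $\theta_i(k+1)$ lies between $z$ and $\theta_{0,i}\in I$. This proves \eqref{eq:inv} for $k+1$. Taking $k=L+1$ and applying Proposition~\ref{prop:conv} gives $\err\le\rho$.

\emph{Second moment.} If $\max_{i\notin\sF}|\eta_i|\le R$, then $\err\le2R$ by Proposition~\ref{prop:conv}. Otherwise $\err^2\le4\sum_{i\notin\sF}\eta_i^2\mathbf 1\{|\eta_i|>R\}$. Use these bounds outside the good event and apply \eqref{eq:lap}.
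\end{proof}

\begin{corollary}\label{cor:private}
Let $\sG\in\mathfrak G(m,f)$ and $p\in(0,1)$. Take private slots, $s=0$ and $\eps_0=\eps_1=\eps/2$, so that $\tau=\tanh(\eps/4)$. Set
\[
R=\frac{2\delta}\eps\ln\frac{2n}p,\qquad
L=\Big\lfloor\min\Big\{\frac{\tau m}{4f},\ \frac{\tau^2m}{8\ln(4nm/p)}\Big\}\Big\rfloor ,
\]
reading the first fraction as $\infty$ if $f=0$. Then Algorithm~\ref{alg} is $(p,2^{-L}R)$-accurate.
\end{corollary}
\begin{proof}
If $L\ge1$, then $\gamma\ge\tau-2Lf/m\ge\tau/2$. Since $L\le m$, each term of $p_0$ in \eqref{eq:acc} is at most $p/2$.
\end{proof}

\subsection{Differential privacy}
\begin{proposition}\label{prop:priv}
Algorithm~\ref{alg} is $\eps$-differentially private on every digraph, for any number of faulty agents.
\end{proposition}
\begin{proof}
Up to the symmetry $\pi_a\leftrightarrow1-\pi_{s+1-a}$, each consecutive pair satisfies $\pi_{a+1}=e^{\eps_1}\pi_a$ and $\pi_a\le1/(1+e^{\eps_1})$. These two relations give $1-\pi_a\le e^{\eps_1}(1-\pi_{a+1})$. Moving $x$ by at most $\delta$ changes the index of $\psi(x)$ by at most one. It therefore changes each of $\psi(x)$ and $1-\psi(x)$ by a factor of at most $e^{\eps_1}$.

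Let two adjacent initial states differ at agent $i$. Condition on all randomness other than $(\eta_i,\xi_i)$, including the seed of the attack. Then $T$ is a function of $(y_i,v_i)$, and the state at which $i$ votes is a function $t(y_i)$. Neither function involves $\theta_{0,i}$. Changing $\theta_{0,i}$ multiplies the density of $y_i$ by at most $e^{\eps_0}$. Given $y_i$, the vote is $+1$ with probability $\psi(\theta_{0,i}-t(y_i))$, so the probability of either vote is multiplied by at most $e^{\eps_1}$. Integrating proves the claim.
\end{proof}
The proof applies to any algorithm that uses $\theta_{0,i}$ only through $y_i$ and one such vote, provided the point queried is computed from $y_i$ and the transcript. This covers both algorithms of Section~\ref{sec:known}.

\section{Optimal accuracy}
\subsection{Lower bounds}
Fix any convergent, $\eps$-differentially private algorithm. Let $S$ be a set of $m\ge2$ agents, with $m>f$, that no edge enters from outside. The choice $S=\sV$ is allowed. The agents outside $S$ do not affect those in $S$, so in this subsection $T$ and $T_k$ contain only $\omega_0$ and the messages within $S$.

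For a set $\sA\subset\R$ of $M$ points, let $P$ be the law of the fault-free run in which the initial states $A_i$, $i\in S$, are independent and uniform on $\sA$. Put $U_i=(A_i,\omega_i)$ and
\[
\ell_i(a)=M\,P\{A_i=a\mid T\},\qquad a\in\sA .
\]
All densities of $T$ below are relative to its law under $P$. The next lemma rests on the familiar rectangle property of communication protocols.

\begin{lemma}\label{lem:rect}
\begin{enumerate}
\item[(a)] The $U_i$ are conditionally independent given $T_k$, and also given $T$.
\item[(b)] With initial states $(a_i)\in\sA^S$ and no faults, $T$ has density $\prod_i\ell_i(a_i)$. If $|a-a'|\le\delta$, then $\ell_i(a)\le e^\eps\ell_i(a')$ almost surely.
\item[(c)] There is a measurable function $Y$ with $\theta_\infty=Y(T)$, $P$-almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim holds for $k=0$. Given $T_k$, the round-$k$ messages of agent $i$ are a function of $U_i$ alone, so conditioning on them preserves independence. Martingale convergence extends the claim to $T$.

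(b) The density follows from (a) and Bayes' rule. Privacy gives $\ell_i(a)\prod_{j\ne i}\ell_j(a_j)\le e^\eps\ell_i(a')\prod_{j\ne i}\ell_j(a_j)$ almost surely. Sum over the $a_j$ and use $\sum_a\ell_j(a)=M$.

(c) The limit of agent $i$ is almost surely a function of $(U_i,T)$. Given $T$, the limits of two agents are thus independent and almost surely equal. Hence they are constant given $T$.
\end{proof}

We next show that faulty agents can imitate a \emph{signed} mixture of non-faulty behaviors, provided the resulting likelihood is nonnegative.

\begin{lemma}\label{lem:attack}
Let $\chi:\sA\to\R$ satisfy $\sum_a\chi(a)=1$, and suppose that $g_i:=\sum_a\chi(a)\ell_i(a)\ge0$ almost surely for all $i\in S$. For every $\sF\subsetneq S$ there is an attack with the following property. If all non-faulty agents start at $a\in\sA$, then $T$ has density
\begin{equation}\label{eq:attack}
\prod_{i\in S\setminus\sF}\ell_i(a)\prod_{i\in\sF}g_i ,
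\end{equation}
and the non-faulty states in $S$ converge in probability to $Y(T)$.
\end{lemma}
\begin{proof}
Write $U_H=(U_i)_{i\in S\setminus\sF}$, $\Gamma=\prod_{i\in\sF}M\chi(A_i)$ and $h_k=\E_P[\Gamma\mid T_k]$, with $T_\infty=T$. By Lemma~\ref{lem:rect}(a), $h_k=\E_P[\Gamma\mid T_k,U_H]$ and $h_\infty=\prod_{i\in\sF}g_i\ge0$. Also $h_0=1$. So $P'=h_\infty P$ is a probability law for $(T,U_H)$, and its density on $\sigma(T_k,U_H)$ is $h_k$. In particular, $(\omega_0,U_H)$ has the same law under $P'$ as under $P$. Since $P'\ll P$, the non-faulty messages are still those prescribed by the algorithm.

Let $B_k$ be the round-$k$ messages of $\sF$ within $S$. Then $\sigma(T_{k+1},U_H)=\sigma(T_k,B_k,U_H)$. Under $P$, the pair $(\Gamma,B_k)$ is independent of $U_H$ given $T_k$, so $h_{k+1}=\E_P[\Gamma\mid T_k,B_k]$. Under $P'$, the conditional law of $B_k$ given $(T_k,U_H)$ is therefore
\[
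\frac{h_{k+1}}{h_k}\,P(dB_k\mid T_k),
\]
and this kernel depends on $T_k$ only. Let the attack sample $B_k$ from it; the event $h_k=0$ is $P'$-null. By induction on $k$, the attacked run with uniform non-faulty initial states has law $P'$.

Conditioning on the event that these states all equal $a$ gives \eqref{eq:attack}, by Lemma~\ref{lem:rect}(a). Convergence in probability to $Y(T)$ persists because $P'\ll P$.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that the algorithm is $(p,\rho)$-accurate.
\begin{enumerate}
\item[(i)] If $\rho<s\delta/2$ for an integer $s\ge1$, then $p\ge\frac12-\sP\{\mathrm{Bin}(m,\alpha_s)>f\}$.
\item[(ii)] If $p\le1/2$, then $\rho\ge\frac\delta8e^{-\eps^2m}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Statement (i).} We adapt the two-point contamination argument of robust statistics \cite{Huber}. For one-round protocols on bits, a related attack is given in \cite{CSU}. Take $\sA=\{0,\delta,\dots,s\delta\}$, write $\ell_{i,a}=\ell_i(a\delta)$ and $\tau_s=\tau_s(\eps)$, and set
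\[
\mu_i=\begin{cases}e^{-q\eps}\,\ell_{i,q},&s=2q,\\[2pt] e^{-q\eps}\,(\ell_{i,q}+\ell_{i,q+1})/(1+e^\eps),&s=2q+1.\end{cases}
\]
Lemma~\ref{lem:rect}(b) gives $\mu_i\le\min\{\ell_{i,0},\ell_{i,s}\}$. For odd $s$ this uses
$(\ell_{i,q}+\ell_{i,q+1})/(1+e^\eps)\le\min\{\ell_{i,q},\ell_{i,q+1}\}$.
By \eqref{eq:tau}, the coefficients in $\mu_i$ add up to $1-\tau_s$. Hence both
\[
g_i=\frac{\ell_{i,s}-\mu_i}{\tau_s}\qquad\text{and}\qquad g_i'=\frac{\ell_{i,0}-\mu_i}{\tau_s}
\]
satisfy the hypotheses of Lemma~\ref{lem:attack}.

Put each agent of $S$ in $\sF$ independently with probability $\alpha_s$. In the first scenario the non-faulty agents start at $0$ and the attack uses $g_i$. In the second they start at $s\delta$ and the attack uses $g_i'$. The expression \eqref{eq:attack} is a probability density for every $\sF\subseteq S$, and its average over $\sF$ is the same in the two scenarios:
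\[
\prod_{i\in S}\big[(1-\alpha_s)\ell_{i,0}+\alpha_sg_i\big]
=\prod_{i\in S}\frac{\ell_{i,0}+\ell_{i,s}-\mu_i}{1+\tau_s}
=\prod_{i\in S}\big[(1-\alpha_s)\ell_{i,s}+\alpha_sg_i'\big].
\]
Accuracy applies whenever $|\sF|\le f$. Under this common density, each of the events $\{|Y|>\rho\}$ and $\{|Y-s\delta|>\rho\}$ thus has probability at most $p+\sP\{|\sF|>f\}$. Since $\rho<s\delta/2$, one of them always occurs.

\emph{Statement (ii).} It suffices to treat $0<\rho<\delta/2$. Let $\sA$ consist of $M=\lceil\delta/(2\rho)\rceil$ equally spaced points from $0$ to $\delta$. Their spacing exceeds $2\rho$. Let $P_a$ be the fault-free law of $T$ when all agents start at $a$. The point of $\sA$ nearest to $Y(T)$ identifies $a$ with probability at least $1-p$. By Lemma~\ref{lem:rect}(b),
\[
D(P_a\|P_0)=\sum_{i\in S}\E_{P_a}\ln\frac{\ell_i(a)}{\ell_i(0)} .
\]
The $i$-th term is the relative entropy of $P_a$ with respect to the law obtained by moving only agent $i$ to $0$. By \eqref{eq:KL} it is at most $\eps^2/2$. Fano's inequality gives $\frac12\ln M\le m\eps^2/2+\ln2$. Therefore $\delta/(2\rho)\le M\le4e^{\eps^2m}$.
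\end{proof}

\subsection{Networks of known topology}\label{sec:known}
Knowledge of the graph removes the dependence on $n$ from \eqref{eq:acc}.

\begin{lemma}\label{lem:fan}
Every $r$-robust digraph has a set $Z$ of $r$ agents with the following property. For each agent $i$ there are paths to $i$, one from each member of $Z$, that share only $i$. If $i\in Z$, its own path is trivial.
\end{lemma}
\begin{proof}
Let $\partial X$ be the set of agents outside $X$ with an edge into $X$, and put $\beta(X)=|Z\cap X|+|\partial X|$. This function is submodular, since $|\partial X|=|\bigcup_{i\in X}\sN_i^+|-|X|$. Starting from $Z=\emptyset$, we enlarge $Z$ while keeping $\beta(X)\ge|Z|$ for all nonempty $X$.

Suppose that $|Z|<r$, and call a nonempty set $X$ tight if $\beta(X)=|Z|$. The set $\sV$ is tight. A tight set is not $r$-reachable, so any two tight sets meet. Their intersection is tight by submodularity. Hence there is a least tight set $X^*$. Robustness applied to two singletons gives $n>r$. If $X^*\subseteq Z$, then $|X^*|<r$, so $\sV\setminus X^*$ is nonempty and not $r$-reachable, which contradicts robustness. We may therefore add a member of $X^*\setminus Z$ to $Z$. This raises $\beta$ by one on every tight set and preserves the invariant.

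Now let $|Z|=r$. Suppose that $C\subseteq\sV\setminus\{i\}$ meets every path from $Z\setminus\{i\}$ to $i$. The set $X$ of agents that can reach $i$ in $\sG-C$ has $\partial X\subseteq C$ and $Z\cap X\subseteq\{i\}$. So $\beta(X)\ge r$ gives $|C|\ge|Z\setminus\{i\}|$, and Menger's theorem supplies the paths.
\end{proof}

\begin{proposition}\label{prop:relay}
On each $\sG\in\mathfrak G(m,f)$, under the assumption of Proposition~\ref{prop:acc}, some convergent, $\eps$-differentially private algorithm achieves \eqref{eq:acc} with $n$ replaced by $2f+1$.
\end{proposition}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:fan} with $r=2f+1$. After each of the rounds $0,\dots,L$ of Algorithm~\ref{alg}, insert a relay phase. In it the members of $Z$ send their states along the paths, and every agent replaces its state by the median of the $2f+1$ values delivered to it. At most $f$ of the paths to a non-faulty agent contain a faulty agent. So its new state lies in the interval spanned by the states of $Z\setminus\sF$.

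It is thus enough to establish \eqref{eq:inv} for $i\in Z\setminus\sF$ before each relay phase. The halving step for agent $i$ uses only the induction hypothesis and the conditions $|\eta_i|\le R$ and $S_{i,k}^\pm>0$. The union bound therefore runs over at most $2f+1$ agents. The proofs of convergence and privacy are unchanged.
\end{proof}

When every agent can broadcast, we can also dispense with the public seed and tolerate wrong votes in a constant fraction of the slots. We discard crowded slots, in the spirit of Feige's lightest-bin protocol \cite{Feige}, and search by probabilistic bisection \cite{Horstein}.

\begin{proposition}\label{prop:conn}
Let $\sG$ be $(2f+1)$-connected with $n\ge3f+1$, and let $p\in(0,1)$. Suppose that $\tau=\tau_{s+1}(\eps_1)$ satisfies $f\le(1-4\kappa)\tau(n-f)$ for some $\kappa\in(0,1/4]$. Put
\[
R=\frac\delta{\eps_0}\ln\frac{2n}p,\qquad L=\Big\lfloor\frac{p\,\kappa^3\tau^2(n-f)}{120}\Big\rfloor .
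\]
Then some convergent, $\eps$-differentially private algorithm with no public seed is $(p,\ s\delta/2+3Re^{-\kappa L/12})$-accurate.
\end{proposition}
\begin{proof}
\emph{The algorithm.} Using Lemma~\ref{lem:bc}, the agents broadcast the values $y_i$ and compute their median $z$. It lies in the interval spanned by the non-faulty $y_i$, so $\mathrm{dist}(z,I)\le R$ with probability at least $1-p/2$. If $L=0$, they output $z$.

Otherwise let $b=(n-f)/L$. The agents draw private slots and keep a common weight function $w$ on $J=[z-R,z+R]$, initially equal to $1$. In each slot the query $t$ is the point that splits the total weight in half. The agents of that slot broadcast their votes, computed as in Algorithm~\ref{alg} with $t$ in place of $\theta_i(k)$. Only the first vote of each agent is counted. The slot is \emph{kept} if fewer than $b+(1-2\kappa)\tau b$ votes are counted in it. In a kept slot, $w$ is halved to the left of $t$ if the vote sum is positive, and to the right of $t$ otherwise. The output is the median $\hat t$ of the queries of the kept slots, or $z$ if there are none. All non-faulty agents obtain the same output, and privacy follows as in Proposition~\ref{prop:priv}.

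\emph{The slots.} Fix a set $H$ of $n-f$ non-faulty agents. Let $N_k$ be the number of its members in slot $k$, and let $f_k$ be the number of other counted votes in that slot. Then $\sum_kf_k\le f$. Call slot $k$ \emph{typical} if
\[
|N_k-b|\le\kappa\tau b\qquad\text{and}\qquad\sum_{j\in H:\,\sigma_j=k}\zeta_j^\pm\ge(1-\kappa)\tau b\quad\text{for both signs}.
\]
These three variables have means $b,\tau b,\tau b$ and variances at most $b$. By Chebyshev's inequality, a slot is atypical with probability at most $3/(\kappa^2\tau^2b)\le p\kappa/40$. By Markov's inequality, with probability at least $1-p/2$ at most $\kappa L/20$ slots are atypical. Assume this from now on, and also that $\mathrm{dist}(z,I)\le R$.

Call a kept slot \emph{wrong} if $t\notin I$ and $w$ is halved on the side of $t$ that contains $I$. A typical kept slot has $f_k<(1-\kappa)\tau b$, so it is not wrong. A typical discarded slot has $f_k\ge(1-3\kappa)\tau b$, so there are at most $L(1-4\kappa)/(1-3\kappa)\le(1-\kappa)L$ of those. The numbers $Q$ of kept slots and $K$ of wrong slots thus satisfy
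\[
Q\ge19\kappa L/20,\qquad K\le\kappa L/20 .
\]

\emph{The search.} Suppose that $\hat t>I_+$; the case $\hat t<I_-$ is symmetric. Then $[I_+,\hat t]\subseteq J$. Follow the ratio
\[
\Phi=\int_{\hat t}^{z+R}w\Big/\int_{I_+}^{\hat t}w
\]
along the run. Initially $\Phi\le2R/(\hat t-I_+)$. A kept slot with $t\le I_+$ leaves $\Phi$ unchanged, and a wrong slot at most doubles it. Any other kept slot halves $w$ to the right of $t$, which does not increase $\Phi$. If moreover $t\ge\hat t$, it removes a quarter of the total weight, all from the numerator, so it multiplies $\Phi$ by at most $3/4$.

At least $Q/2$ kept slots have $t\ge\hat t$. Just before the last of them, the numerator holds at least half of the total weight, so $\Phi\ge1$. Therefore
\[
\hat t-I_+\le2R\,(3/4)^{Q/2-1-K}\,2^K=\frac{8R}3\,(3/4)^{Q/2}(8/3)^K\le3Re^{-\kappa L/12},
\]
because $\frac{19}{40}\ln\frac43-\frac1{20}\ln\frac83>\frac1{12}$.
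\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\emph{Lower bounds.} In (i), $m\ge4f+1$ for large $m$. The complete graph on $m$ agents then belongs to $\mathfrak G(m,f)$, since the smaller of two disjoint sets misses at least $2f+1$ agents. Apply Proposition~\ref{prop:lower} with $S=\sV$. Its part (ii) gives the exponential term. If $s\ge1$, then $\alpha>\alpha_s$ implies $\sP\{\mathrm{Bin}(m,\alpha_s)>f\}\to0$. Since $p<1/2$, its part (i) excludes $\rho<s\delta/2$ for large $m$. For (iii), argue in the same way on $\sG$ itself, with $S=\sV$ and $m=n$.

\emph{Upper bounds.} The inequality $\alpha<\alpha_{s+1}$ says that $\alpha<(1-\alpha)\tau_{s+1}(\eps)$. By continuity we can fix $\eps_1<\eps$ such that $\tau=\tau_{s+1}(\eps_1)$ satisfies $\alpha<(1-\alpha)\tau$. Put $\eps_0=\eps-\eps_1$. With public slots, $\gamma=\tau-(1+\tau)f/m$ then has a positive limit. For $N\ge1$ set
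\[
R=\frac\delta{\eps_0}\ln\frac{2N}p,\qquad L=\Big\lfloor\frac{\gamma^2m}{2\ln(4Nm/p)}\Big\rfloor .
\]
With $N$ in place of $n$, each term of $p_0$ in \eqref{eq:acc} is at most $p/2$.

For (i), use Proposition~\ref{prop:relay} with $N=2f+1\le m$. Then $L=\Omega(m/\ln m)$ and $R/\delta=O(\ln m)$.

For (ii), use Propositions~\ref{prop:conv}--\ref{prop:priv} with $N=n\ge m$. Then $L=\Omega(m/\ln n)$, while $\ln(R/\delta)=O(\ln m)=o(m/\ln n)$.

For (iii), fix $\kappa\in(0,1/4)$ with $\alpha<(1-4\kappa)(1-\alpha)\tau$. Proposition~\ref{prop:conn} applies for large $n$, with $L=\Omega(n)$ and $R/\delta=O(\ln n)$.

In each case the factor $R/\delta$ is absorbed by decreasing $c$. \qed

\begin{remark}
The lower bound in (i) also holds for each prescribed size $n\ge m$. Add to the complete graph $n-m$ agents that listen to all of its members and send nothing. Of two disjoint sets, one contains at most half of the original agents, so the graph is still $(2f+1)$-robust. Proposition~\ref{prop:lower} applies with $S$ equal to the set of original agents.
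\end{remark}

\section{Numerical example}
The following figures are evaluations of the bounds, not simulations. Take $n=10^5$, $m=10^4$, $\eps=1$ and $p=0.01$. Run Algorithm~\ref{alg} with $s=0$, $\eps_0=0.1$ and $R=170\delta$, so that $\tau\approx0.422$. In both rows below, \eqref{eq:acc} gives $p_0<0.01$.
\begin{center}
\begin{tabular}{lccccc}
Slots&$f$&$L$&$\gamma$&Radius from \eqref{eq:acc}&DP-MSR radius from \eqref{eq:FR}\\\hline
private&$10$&$30$&$0.391$&$<1.6\cdot10^{-7}\,\delta$&$>4400\,\delta$\\
public&$1000$&$18$&$0.280$&$<6.5\cdot10^{-4}\,\delta$&$>4400\,\delta$
\end{tabular}
\end{center}
Voting helps only when the in-degree is large. For small $m$, Corollary~\ref{cor:private} sets $L=0$, and the radius is $(2\delta/\eps)\ln(2n/p)$.

For $\eps=0.2$, the thresholds $\alpha_1,\dots,\alpha_4$ are approximately $0.091$, $0.153$, $0.208$ and $0.248$. The limiting optimal error is then $0$ at $\alpha=0.05$, $\delta/2$ at $\alpha=0.1$, and $\delta$ at $\alpha=0.2$. For $\eps\ge\ln2$ it is zero on the whole range $\alpha<1/4$. For $\eps\ge\ln3$ it is zero on the whole range $\alpha<1/3$ of Theorem~\ref{thm:main}(iii).

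\section{Conclusions}
In networks of large degree, the accuracy lost to privacy and Byzantine faults is governed by the thresholds \eqref{eq:tau}. The loss vanishes in the limit below the first threshold and rises by $\delta/2$ at each one. One private vote per agent, combined by local medians, attains this limit when slots are public and $\ln n=o(m/\ln m)$. We leave open: (i) the behavior at $\alpha=\alpha_s$ for $s\ge1$; (ii) whether the logarithms in the exponents of Theorem~\ref{thm:main}(i)--(ii) can be removed; (iii) whether the public seed is needed on general digraphs; and (iv) the thresholds when agents can be corrupted during the run.

\begin{thebibliography}{99}
\bibitem{ABGIP} A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.
\bibitem{AGGPS} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.
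\bibitem{CSU} A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE Symposium on Security and Privacy, 2021. arXiv:1909.09630.
\bibitem{Dolev} D. Dolev. The Byzantine generals strike again. Journal of Algorithms 3, 1982.
\bibitem{DMS} R. G. L. D'Oliveira, M. M\'edard, P. Sadeghi. Differential privacy for binary functions via randomized graph colorings. arXiv:2102.05172, 2021.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{Feige} U. Feige. Noncryptographic selection protocols. FOCS, 1999.
\bibitem{FR} D. Fiore, G. Russo. Resilient consensus for multi-agent systems subject to differential privacy requirements. Automatica 106, 18--26, 2019. arXiv:1805.08458.
\bibitem{Horstein} M. Horstein. Sequential transmission using noiseless feedback. IEEE Transactions on Information Theory 9, 1963.
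\bibitem{HMD} Z. Huang, S. Mitra, G. Dullerud. Differentially private iterative synchronous consensus. WPES, 2012.
\bibitem{Huber} P. J. Huber. Robust estimation of a location parameter. Annals of Mathematical Statistics 35, 1964.
\bibitem{LZKS} H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram. Resilient asymptotic consensus in robust networks. IEEE Journal on Selected Areas in Communications 31, 2013.
\bibitem{LZCCC} B. Liu, C. Zhao, L. Chai, P. Cheng, J. Chen. Privacy-preserving resilient vector consensus. arXiv:2411.03633, 2024.
\bibitem{NTC} E. Nozari, P. Tallapragada, J. Cort\'es. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. Automatica 81, 221--231, 2017.
\bibitem{PSL} M. Pease, R. Shostak, L. Lamport. Reaching agreement in the presence of faults. Journal of the ACM 27, 1980.
\bibitem{SPK} A. Sharma, K. Parewa, S. Kumar. Machine-checked lower bounds for private and Byzantine-robust aggregation. arXiv:2612.45690.
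\bibitem{VTL} N. H. Vaidya, L. Tseng, G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. PODC, 2012.
\bibitem{Warner} S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. Journal of the American Statistical Association 60, 1965.
\end{thebibliography}

\end{document}
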